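\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\title{On the worst-case decay rate of Komornik's feedback law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93D15; Secondary 93C05, 47D06, 42C05}
\keywords{rapid stabilization, weighted Gramian, decay rate, Steklov problem}
\newcommand{\C}{\mathbb{C}}
\newcommand{\om}{\omega}
\newcommand{\eom}{e_{\omega}}
\newcommand{\IL}{\Lambda^{-1}}
\newcommand{\wR}{\widetilde{R}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
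\newtheorem*{rks}{Remarks}

\begin{document}
\begin{abstract}
Komornik's feedback with parameter $\om$ stabilizes exactly controllable time-reversible systems with a decay rate at least $\om$. For conservative systems, Vest obtained the rate $(2-2K)\om$, where $K$ is the ratio of the constants in the direct and inverse inequalities, multiplied by a factor that is small for long horizons. For the same feedback and with the same prefactor, we prove the rate $(2-K/4)\om$ if $K\le2$ and $(1+1/K)\om$ if $K\ge2$. A similar estimate holds for all groups whose backward growth rate is less than $\om$. We then show that, among conservative systems, the first bound is optimal up to the value of the constant $1/4$ as $K\to0$, and that the exponent of $K$ in the second is optimal as $K\to\infty$. In particular, the doubling of the rate seen in experiments is not a general property of this feedback.
\end{abstract}
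\maketitle

\section{Introduction}
Consider a linear control system
\begin{equation}\label{openloop}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\quad t\ge 0,\\
x(0)=x_0,
\end{cases}
\end{equation}
in which $A$ generates a group and $B$ may be unbounded. If it is exactly controllable, it can be stabilized by a feedback
\begin{equation}\label{feedback}
u(t)=-B^*\IL x(t),
\end{equation}
where $\Lambda$ is a Gramian. For bounded control operators, this idea goes back to \cite{Lukes}, \cite{Kleinman} and \cite{Slemrod}.

V. Komornik \cite{K97} found a Gramian suited to boundary control. It depends on a parameter $\om>0$ and on a finite horizon $T$, at least equal to an observability time $T_0$, and it gives a decay rate at least $\om$ (see also \cite{AV1}). Simulations and experiments \cite{Briffaut}, \cite{BJCR} showed rates close to $2\om$. For conservative systems, this is the rate given by the infinite-horizon Gramian of J. M. Urquiza \cite{Urquiza}.

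A. Vest \cite[Theorem 4.2]{AV2} explained this observation by a perturbation argument. When $A$ is skew-adjoint, his proof gives the rate
\begin{equation*}
(2-2K)\om,\qquad K=\frac{c_1}{c_2}\,e^{-2\om(T-T_0)},
\end{equation*}
where $c_1$ and $c_2$ are the constants of the direct and inverse inequalities. This improves on $\om$ only if $K<1/2$, which in general requires a horizon longer than $T_0$. Later works have dealt with weaker observability assumptions \cite{MWY}, with other Gramian feedbacks \cite{Nguyen}, and with the constant in front of the exponential \cite{HQW}. To our knowledge, $\max\{1,2-2K\}\om$ has remained the best general bound for Komornik's feedback.

This paper has two aims. In section \ref{Decay}, we replace the perturbation argument by a Lyapunov function, which needs no smallness condition. In the conservative case we obtain the rate
\begin{equation*}
\Big(2-\frac K4\Big)\om\quad\text{if }K\le2,\qquad\qquad
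\Big(1+\frac1K\Big)\om\quad\text{if }K\ge2.
\end{equation*}
It follows that each conservative system decays at least at a rate $(1+\delta)\om$, with one explicit $\delta>0$ for all $\om>0$ and all $T\ge T_0$. We also improve Vest's estimate for every group whose backward growth rate is less than $\om$. This is the whole range in which his estimate can be better than Komornik's.

In section \ref{Opt}, we show that little more can be true. The infimum of the rate over the conservative systems with parameter at most $K$ lies below $2\om$ by an amount of exact order $K\om$ as $K\to0$, and it equals $(1+K^{-1+o(1)})\om$ as $K\to\infty$. Moreover, for each $\eps>0$ there is a single conservative system, with an infinite-dimensional control space, whose rate for $T=T_0$ is at most $(1+\eps)\om$ along a sequence $\om\to\infty$.

\begin{rks}${}$
\begin{itemize}
\item Our examples are transport systems with boundary control. We do not claim that the doubling fails for the beams studied in \cite{BJCR}.
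\item The examples with large $K$ use orthogonal polynomials of nearly maximal growth. We adapt their construction from the works of Aptekarev, Denisov and Tulyakov \cite{ADT} and of Denisov \cite{Denisov} on Steklov's problem.
\end{itemize}
\end{rks}

\section{Hypotheses and notations}\label{Hyp}
Let $H$ and $U$ be complex Hilbert spaces, identified with their duals. Real systems are covered by complexification. We work under the hypotheses of \cite{K97} and \cite{AV2}:
\begin{itemize}
\item[\bf(H1)] $A$ generates a strongly continuous group on $H$.
\item[\bf(H2)] $B\in\mathcal L(U,\Do(A^*)')$, that is, $B^*\in\mathcal L(\Do(A^*),U)$.
\item[\bf(H3)] For each $\tau>0$ there is a constant $c_1(\tau)$ with
\begin{equation*}
\int_0^\tau\|B^*e^{-tA^*}x\|^2\ud t\le c_1(\tau)\|x\|^2,\qquad x\in\Do(A^*).
\end{equation*}
\item[\bf(H4)] For some $T_0>0$ and some $c_2(T_0)>0$,
\begin{equation*}
\int_0^{T_0}\|B^*e^{-tA^*}x\|^2\ud t\ge c_2(T_0)\|x\|^2,\qquad x\in\Do(A^*).
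\end{equation*}
\end{itemize}
Both inequalities extend to $x\in H$ by density. A \emph{conservative system} is a pair $(A,B)$ satisfying (H1)--(H4) with $A^*=-A$.

Fix $\om>0$ and $T\ge T_0$. Komornik's weight is
\begin{equation*}
\eom(s):=\begin{cases}
e^{-2\om s}&\text{if }0\le s\le T,\\
e^{-2\om T}\max\{1-2\om(s-T),0\}&\text{if }s\ge T.
\end{cases}
\end{equation*}
We define two bounded nonnegative operators by
\begin{align*}
(\Lambda x,x)&:=\int_0^\infty\eom(s)\|B^*e^{-sA^*}x\|^2\ud s,\\
(Rx,x)&:=4\om^2e^{-2\om T}\int_T^{T+1/(2\om)}(s-T)\|B^*e^{-sA^*}x\|^2\ud s.
\end{align*}
The operator $\Lambda$ is invertible by (H4), and $2\om\Lambda+R$ is the Gramian with weight $-\eom'$.

We use two facts from \cite[section 2 and Theorem 3.1]{AV2}. The first one is the Riccati equation
\begin{equation}\label{ARE}
2\re(\Lambda A^*x,x)+2\om(\Lambda x,x)+(Rx,x)=\|B^*x\|^2,\qquad x\in\Do(A^*).
\end{equation}
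The second one is the well-posedness of \eqref{openloop}--\eqref{feedback}. If $\widetilde A\in\mathcal L(H,\Do(A^*)')$ is the extension of $A$, then $\widetilde A-BB^*\IL$, with domain $\Lambda\Do(A^*)$, generates the group
\begin{equation}\label{conj}
U_T(t)=\Lambda V_T(t)\IL,\qquad V_T(t):=\exp\big(t(-A^*-2\om I-\IL R)\big).
\end{equation}
The \emph{decay rate} of the closed-loop system is
\begin{equation*}
\rho(\om,T):=-\lim_{t\to\infty}\frac1t\log\|U_T(t)\|.
\end{equation*}

\section{On the decay rate for an arbitrary horizon}\label{Decay}
In this section we assume that, for some $c\ge1$ and some real number $\gamma$,
\begin{equation}\label{growth}
\|e^{-tA^*}\|\le ce^{\gamma t}\quad(t\ge0),\qquad \mu:=\om-\gamma>0.
\end{equation}
We denote by $K$ any positive number such that
\begin{equation}\label{defK}
\|R\|\,\|\IL\|\le2\mu K.
\end{equation}
Hypothesis (H4) gives $\|\IL\|\le e^{2\om T_0}/c_2(T_0)$. Applying (H3) to $e^{-TA^*}x$ gives $\|R\|\le2\om c^2c_1(1/(2\om))e^{2\gamma T-2\om T}$. Hence we may always take
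\begin{equation}\label{explicitK}
K=\frac{c^2\om}{\mu}\,\frac{c_1(1/(2\om))}{c_2(T_0)}\,e^{2\gamma T-2\om(T-T_0)}.
\end{equation}

\begin{thm}\label{main}
Assume (H1)--(H4), \eqref{growth} and \eqref{defK}, with $\om>0$ and $T\ge T_0$. Then
\begin{equation*}
\|U_T(t)\|\le c\|\Lambda\|\|\IL\|\,e^{-(\om+\vartheta\mu)t},\qquad t\ge0,
\end{equation*}
with the following values of $\vartheta$.
\begin{itemize}
\item[(a)] If $c=1$,
\begin{equation*}
\vartheta=\begin{cases}1-K/4&\text{if }K\le2,\\ 1/K&\text{if }K\ge2.\end{cases}
\end{equation*}
\item[(b)] For any $c\ge1$,
\begin{equation*}
\vartheta=\max\Big\{1-\frac{3c-1}{2}K,\ \frac1{2+4c^2K}\Big\}.
\end{equation*}
\end{itemize}
\end{thm}

\begin{rks}${}$
\begin{itemize}
\item Komornik's rate corresponds to $\vartheta=0$. The proof of \cite[Theorem 4.2]{AV2} gives $\vartheta=1-2cK$, with the same prefactor as above. Our values are strictly larger than both for every $K$. For instance, for a conservative system with $K=1$, the guaranteed rate goes from $\om$ to $7\om/4$.
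\item In the preprint \cite{AV2}, the error term is printed with $e^{\gamma T}$ in place of the factor $e^{2\gamma T}$ of \eqref{explicitK}. The square is needed because (H3) is quadratic, and Proposition \ref{small} below shows that it cannot be dropped when $0<\gamma<\om$. This makes no difference for conservative systems.
\end{itemize}
\end{rks}

\begin{proof}
\emph{Step 1: a dual Riccati inequality.} When $B$ is unbounded, $\IL$ need not map $\Do(A)$ into $\Do(A^*)$, so we cannot substitute $x=\IL y$ in \eqref{ARE}. We argue by duality instead. Let $A_1:=-A^*-\om I-\frac12\IL R$. By \eqref{ARE},
\begin{equation*}
2\re(\Lambda A_1x,x)=-\|B^*x\|^2\le0,\qquad x\in\Do(A^*).
\end{equation*}
Therefore $\Lambda^{1/2}e^{tA_1}\Lambda^{-1/2}$ is a contraction for $t\ge0$. So is its adjoint, which means that $\|\Lambda^{-1/2}e^{tA_1^*}y\|\le\|\Lambda^{-1/2}y\|$. Squaring and differentiating at $t=0$, we get
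\begin{equation}\label{dual}
-2\re(Ay,\IL y)\le2\om(\IL y,y)+(R\IL y,\IL y),\qquad y\in\Do(A).
\end{equation}

\emph{Step 2: reduction.} Set
\begin{equation*}
m:=2\mu K,\qquad \sigma:=(1-\vartheta)\mu,\qquad P:=\frac{\IL}{\|\IL\|},\qquad \wR:=\|\IL\|R,
\end{equation*}
so that $0\le P\le I$ and $0\le\wR\le mI$. For $y_0\in\Do(A)$, let
\begin{equation*}
y(t):=e^{(2\om-\gamma)t}V_T(t)^*y_0,\qquad v:=Py,\qquad p:=(v,y).
\end{equation*}
Then $y'=-(A+\gamma I)y-\wR v$. From $0\le P\le I$ and \eqref{dual},
\begin{equation}\label{p}
\|v\|^2\le p\le\|y\|^2,\qquad p'\le2\mu p-(\wR v,v).
\end{equation}
Now $U_T(t)^*=\|\IL\|PV_T(t)^*\Lambda$ and $2\om-\gamma-\sigma=\om+\vartheta\mu$. By density, it is enough to prove that
\begin{equation}\label{goal}
\|v(t)\|\le ce^{\sigma t}\|y_0\|,\qquad t\ge0.
\end{equation}

\emph{Step 3: proof of (a).} As $c=1$, the operator $-A-\gamma I$ is dissipative, whence $(\|y\|^2)'\le-2\re(\wR v,y)$. Let $b:=\min\{1/2,1/K\}$. In both ranges of $K$,
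\begin{equation*}
2\sigma=mb(1-b),\qquad 2\mu(1-2b)=mb(1-2b).
\end{equation*}
We use the Lyapunov function
\begin{equation*}
E:=(1-2b)p+b(1-b)\|y\|^2.
\end{equation*}
The two differential inequalities give
\begin{equation*}
2\sigma E-E'\ge mb^2\big[(1-b)^2\|y\|^2-(1-2b)p\big]+(1-2b)(\wR v,v)+2b(1-b)\re(\wR v,y).
\end{equation*}
The bracket equals $\|v-(1-b)y\|^2+p-\|v\|^2$. Since $p\ge\|v\|^2$ and $mI\ge\wR$,
\begin{align*}
2\sigma E-E'&\ge b^2\|\wR^{1/2}(v-(1-b)y)\|^2+(1-2b)(\wR v,v)+2b(1-b)\re(\wR v,y)\\
&=(1-b)^2\|\wR^{1/2}(v+by)\|^2\ge0.
\end{align*}
Thus $E(t)\le e^{2\sigma t}E(0)$. By \eqref{p}, $\|v\|^2\le E/(1-b-b^2)\le\|y\|^2$, and \eqref{goal} follows.

\emph{Step 4: proof of (b).} We treat the two values of $\vartheta$ separately. The identity
\begin{equation*}
4\wR P-mI=(2\wR-mI)(2P-I)+(2\wR-mI)+m(2P-I)
\end{equation*}
shows that $\|\wR P-\frac m4I\|\le\frac{3m}4$. We apply the bounded perturbation theorem \cite[p.~76]{Pazy} to the generator $-A-(\gamma+\frac m4)I$ and obtain $\|y(t)\|\le ce^{(3c-1)mt/4}\|y_0\|$. This gives \eqref{goal} for the first value.

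For the second value, $\delta:=\vartheta\mu=\mu^2/(2\mu+2c^2m)$ and $\sigma=\mu-\delta>0$. Since $\sigma^2\ge\mu^2-2\mu\delta=2c^2m\delta$, the number $\eps:=\sigma/(c^2m)$ satisfies $2\delta\le\eps\sigma$. By Duhamel's formula,
\begin{equation*}
\|y(t)\|\le\alpha(t):=c\|y_0\|+c\int_0^t\|\wR v(s)\|\ud s.
\end{equation*}
In particular $p\le\alpha^2$. Let $E:=p+\eps\alpha^2$ and $r:=\|\wR^{1/2}v\|$. Then $\alpha'\le c\sqrt m\,r$ and
\begin{equation*}
E'\le2\mu p-r^2+2\eps c\sqrt m\,r\alpha\le2\sigma p+2\delta p+\eps\sigma\alpha^2\le2\sigma E.
\end{equation*}
Finally $(1+\eps)\|v\|^2\le E$ and $E(0)\le(1+\eps)c^2\|y_0\|^2$, which gives \eqref{goal}.
\end{proof}

\begin{rk}
For $K\le2$, Step 3 reduces to the known inequality $\wR P+P\wR\ge-\frac m4I$ for two positive operators (see \cite{Strang}). The Riccati equation comes into play for $K>2$.
\end{rk}

For a given conservative system, the relative gain is uniform in both parameters of the feedback.

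\begin{cor}\label{uniform}
Let $(A,B)$ be a conservative system and $\kappa:=c_1(T_0)/c_2(T_0)$. Then
\begin{equation*}
\rho(\om,T)\ge\Big(1+\frac1{4\kappa}\Big)\om\qquad\text{for all }\om>0\text{ and }T\ge T_0.
\end{equation*}
\end{cor}

\begin{proof}
Here $c=1$, $\gamma=0$ and $\kappa\ge1$, so it suffices to check \eqref{defK} with $K=4\kappa$. If $2\om T_0\ge1$, this follows from \eqref{explicitK}. Otherwise, an interval of length $1/(2\om)$ is covered by at most $1/(\om T_0)$ intervals of length $T_0$. As the group is unitary, $\|R\|\le2e^{-2\om T}c_1(T_0)/T_0$. Using (H4) on each interval $((l-1)T_0,lT_0)$, we also get
\begin{equation*}
\|\IL\|^{-1}\ge c_2(T_0)\sum_{l\ge1}\eom(lT_0)\ge\frac{c_2(T_0)}{T_0}\int_{T_0}^\infty\eom(s)\ud s\ge\frac{c_2(T_0)e^{-2\om T_0}}{4\om T_0}.
\end{equation*}
Hence $\|R\|\|\IL\|\le8\om\kappa$.
\end{proof}

\section{On the optimality of the estimate}\label{Opt}
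The bound of Theorem \ref{main} stays below $2\om$ for conservative systems and tends to $\om$ as $K\to\infty$. \emph{Does this reflect the true behavior of the feedback?}

\begin{deff}
For $K>0$, let $\Theta(K)$ be the infimum of $\rho(\om,T)/\om$ over all conservative systems, all $\om>0$ and all $T\ge T_0$ such that
\begin{equation*}
\frac{c_1(1/(2\om))}{c_2(T_0)}\,e^{-2\om(T-T_0)}\le K.
\end{equation*}
\end{deff}

\begin{thm}\label{optimal}${}$
\begin{itemize}
\item[(a)] There exists $\eta>0$ such that, for all sufficiently small $K$,
\begin{equation*}
2-K/4\le\Theta(K)\le2-\eta K.
\end{equation*}
\item[(b)] For each $\eps>0$ and all sufficiently large $K$,
\begin{equation*}
1+K^{-1}\le\Theta(K)\le1+K^{-1+\eps}.
\end{equation*}
\item[(c)] For each $\eps>0$ there is a conservative system, with $T_0=1$ and $\dim U=\infty$, such that
\begin{equation*}
\liminf_{\om\to\infty}\frac{\rho(\om,T_0)}{\om}\le1+\eps.
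\end{equation*}
\end{itemize}
\end{thm}

\begin{rk}
In (c), the choice $T=T_0$ is essential: for a fixed $T>T_0$, the number \eqref{explicitK} tends to $0$ as $\om\to\infty$.
\end{rk}

The lower bounds are given by Theorem \ref{main}. The rest of this section constructs the examples.

\subsection{A class of transport systems}
Let $h>0$, let $S$ be a unitary matrix of order $J$ and let $C:\C^J\to U$ be linear. On $H=L^2(0,h;\C^J)$ we set
\begin{equation}\label{transport}
\begin{gathered}
-A^*x=x'+\gamma x,\qquad B^*x=Cx(0),\\
\Do(A^*)=\{x\in H^1(0,h;\C^J):x(h)=Sx(0)\}.
\end{gathered}
\end{equation}
The operator $A+\gamma I$ is skew-adjoint, so $\|e^{-tA^*}\|=e^{\gamma t}$. For $t=lh+r$ with $l$ an integer and $0\le r<h$,
\begin{equation}\label{output}
B^*e^{-tA^*}x=e^{\gamma t}CS^lx(r).
\end{equation}
Thus (H1)--(H3) hold. Let $M_l:=(S^*)^lC^*CS^l$. Hypothesis (H4) holds with $T_0=Nh$ if the matrix $M_0+\dots+M_{N-1}$ is positive definite. When $\gamma=0$, its extreme eigenvalues are the best constants $c_2(T_0)$ and $c_1(T_0)$. Assuming this positivity, the matrices
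\begin{equation*}
L(r):=\sum_{l\ge0}\eom(lh+r)e^{2\gamma lh}M_l,\qquad0\le r\le h,
\end{equation*}
are positive definite and Lipschitz continuous in $r$.

\begin{lem}\label{monodromy}
If $z\ne0$ is an eigenvalue of $L(0)^{-1}L(h)S$, then
\begin{equation*}
\rho(\om,T)\le-\gamma-h^{-1}\log|z|.
\end{equation*}
\end{lem}

\begin{proof}
By \eqref{output}, $\Lambda$ and $2\om\Lambda+R$ are the multiplications by $e^{2\gamma r}L(r)$ and $-e^{2\gamma r}L'(r)$. So the generator of $V_T$ is $x\mapsto\gamma x+L^{-1}(Lx)'$. Write $z=e^{\lambda h}$ and let $x_0$ be an associated eigenvector. The function $x(r):=e^{\lambda r}L(r)^{-1}L(0)x_0$ satisfies $x(h)=Sx(0)$. It is an eigenvector of this generator for the eigenvalue $\gamma+\lambda$, and we conclude by \eqref{conj}.
\end{proof}

\subsection{Small values of $K$}
\begin{prop}\label{small}
Let $0\le\gamma<\om$, $\mu=\om-\gamma$ and $h=1/\mu$. Consider \eqref{transport} with
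\begin{equation*}
S=\diag(s_1,s_2,s_3):=\diag(1,e^{i\pi/4},i),\qquad Cx=x_1+x_2+x_3,\qquad T_0=3h.
\end{equation*}
There is an absolute constant $\eta_0>0$ such that, for $T=(8\nu-1)h$ and all sufficiently large integers $\nu$,
\begin{equation*}
\rho(\om,T)\le2\om-\gamma-\eta_0\mu e^{2\gamma T-2\om T}.
\end{equation*}
\end{prop}

\begin{proof}
Hypothesis (H4) holds because the Vandermonde matrix of $s_1,s_2,s_3$ is invertible. Set $\beta:=e^{-2}$, $\tau:=\beta^{8\nu}=\beta e^{-2\mu T}$ and $L_\infty:=\sum_{l\ge0}\beta^lM_l$. Since $h\ge1/(2\om)$ and $S^8=I$,
\begin{equation*}
L(0)=\sum_{l<8\nu}\beta^lM_l=(1-\tau)L_\infty,\qquad L(h)=e^{-2\gamma h}S(L(0)-M_0)S^*.
\end{equation*}
Hence $e^{2\gamma h}L(0)^{-1}L(h)S$ is similar to $S-gSM_0L_\infty^{-1}$ with $g=1/(1-\tau)$.

As $M_0$ has rank one, the characteristic polynomial of this last matrix is affine in $g$. For $g=0$ it is $\prod_j(z-s_j)$. For $g=1$ it is $\prod_j(z-\beta s_j)$, because $L_\infty-M_0=\beta S^*L_\infty S$ and the matrix is then $\beta L_\infty SL_\infty^{-1}$. The eigenvalues are therefore the roots of
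\begin{equation*}
\prod_j(z-\beta s_j)=\tau\prod_j(z-s_j).
\end{equation*}
By the implicit function theorem, one of them is
\begin{equation*}
z=\beta-\tau\,\frac{1-\beta}{\beta^2}\prod_{j=2,3}\frac{1-\beta\bar s_j}{1-\bar s_j}+O(\tau^2).
\end{equation*}
The two denominators have arguments $3\pi/8$ and $\pi/4$. The argument of each numerator is at most $\arcsin\beta<\pi/16$ in absolute value. So the product has its argument in $(-3\pi/4,-\pi/2)$, and its real part is negative. Consequently $|z|\ge\beta e^{\eta_1\tau}$ for small $\tau$, with $\eta_1>0$. Lemma \ref{monodromy}, applied to $e^{-2\gamma h}z$, gives $\rho\le\gamma+2\mu-\eta_1\mu\tau$. This is the claim.
\end{proof}

\subsection{Large values of $K$}
We fix $a\in(0,1/2)$ and let $n$ be a large multiple of $4$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$. A power series is identified with the sequence of its coefficients. For a real polynomial $F$ of degree at most $n$, we write $F^\sharp(z):=z^nF(1/z)$, so that $F^\sharp=z^n\overline F$ on the unit circle.

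The system will have two outputs. A strong one makes the cut-off of the weight $\eom$ act almost like a jump. A weak one is filtered so as to create a slowly decaying mode. We construct in turn the filter, this mode on a half-line, and the system itself. The first lemma is a variant of the construction in \cite[section 3]{Denisov}; we include its proof.

\begin{lem}\label{steklov}
There are an integer $d\ge2$ depending only on $a$, real polynomials $P,Q$ of degree less than $n/4$, and an even trigonometric polynomial $w\asymp1$ of degree at most $dn$ with the following properties.
\begin{itemize}
\item[(i)] $\sum_j|P_j|\le2$, $Q_j\ge0$ for all $j$, and $Q(1)\asymp n^a$.
\item[(ii)] The polynomial $\phi:=P+Q-Q^\sharp$ satisfies $\phi(0)=2$, and the Fourier coefficients of $w\phi$ of indices $0,1,\dots,n$ are $\frac12,0,\dots,0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal F_p$ be the Fej\'er mean, which multiplies the $j$-th Fourier coefficient by $\max\{1-|j|/p,0\}$. Set
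\begin{equation*}
P:=\mathcal F_{n/4}(1-z)^a,\qquad Q:=\mathcal F_{n/4}(1-z)^{-a}.
\end{equation*}
The binomial series give $P(0)=Q(0)=1$, $\sum|P_j|\le2$ and $Q_j\ge0$. The functions $(1-e^{it})^{\pm a}$ take their values in the sector $|\arg|\le a\pi/2$. The kernel of $\mathcal F_{n/4}$ is nonnegative, is $\lesssim\min\{n,1/(nt^2)\}$ for $|t|\le\pi$, and is $\gtrsim n$ for $|t|\le1/n$. Hence $P(e^{it})$ and $Q(e^{it})$ lie in the same sector, and their moduli are comparable to the means of $|t|^{a}$ and $|t|^{-a}$:
\begin{equation*}
|P(e^{it})|\asymp(|t|+1/n)^a,\qquad|Q(e^{it})|\asymp(|t|+1/n)^{-a},\qquad|t|\le\pi.
\end{equation*}
This proves (i). On the circle we also have $|PQ|\asymp1$ and $P/Q=ge^{i\theta}$, with $0<g\lesssim1$ and $|\theta|\le a\pi<\pi/2$.

The polynomial $P+Q$ has a positive real part in the closed unit disk, and $|P+Q|>|Q|=|Q^\sharp|$ on the circle. By Rouch\'e's theorem, $\phi$ has no zero in the closed disk. Thus
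\begin{equation*}
f:=\frac{P-Q}{P+Q},\qquad u:=f\,\frac{\phi^\sharp}{\phi}
\end{equation*}
are analytic there. They vanish at $0$, and $|u|=|f|<1$ on the circle. On the circle, define the even function
\begin{equation*}
w_0:=\frac{1-|u|^2}{|\phi|^2|1-u|^2}=\frac{4\re(P\overline Q)}{|D|^2},\qquad D:=(P+Q)\phi-(P-Q)\phi^\sharp.
\end{equation*}
Then
\begin{equation*}
w_0\phi=\frac1{\overline{\phi(1-u)}}+\frac{z^nf}{\phi(1-u)}.
\end{equation*}
The first term has mean $1/2$ and no positive frequency. The second one has only frequencies larger than $n$. So (ii) holds for $w_0$.

Next we check that $w_0\asymp1$. Expanding, we find
\begin{equation*}
D=P(P+3Q)-z^n\big(2P\overline Q+|P|^2-\overline PQ\big).
\end{equation*}
After division by $|PQ|$, the two terms have the moduli $|3+ge^{i\theta}|$ and $|2e^{i\theta}+g-e^{-i\theta}|$. Both are $\lesssim1$, and their squares differ by
\begin{equation*}
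8\cos^2\theta+4g\cos\theta\ge8\cos^2(a\pi)>0.
\end{equation*}
Hence $|D|\asymp1$ and $w_0\asymp1$.

Finally, take $d\ge2\sup w_0/\inf w_0$, independent of $n$, and
\begin{equation*}
w:=\frac{d\,\mathcal F_{dn}w_0-\mathcal F_nw_0}{d-1}.
\end{equation*}
Then $w\asymp1$. Moreover $w$ and $w_0$ have the same Fourier coefficients for $|j|\le n$, and (ii) involves only these.
\end{proof}

On $\ell^2(\{0,1,\dots\})$, let $\delta_0$ be the first basis vector, $Z$ the forward shift, and $W$ the Toeplitz matrix $(\widehat w(i-j))$. It is real and symmetric, and $W\asymp I$. Set $\Gamma:=n^{3-4a}\ge n$ and
\begin{equation*}
\psi(s):=\begin{cases}0&\text{if }s\le0,\\ se^{1-s}&\text{if }0\le s\le1,\\ 1&\text{if }s\ge1.\end{cases}
\end{equation*}
Let $X^-$ and $X^+$ be the diagonal matrices with entries $X_j^-:=\Gamma\psi(j/n-1)$ and $X_j^+:=X_{j+1}^-$. The entries of $\Delta:=X^+-X^-$ lie in $[0,e\Gamma/n]$ and vanish unless $n\le j<2n$. The operators $G^\pm:=W+X^\pm$ satisfy $Z^*G^-Z=G^+$. We set
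\begin{equation*}
\Phi:=(G^+)^{-1}G^-Z=Z-(G^+)^{-1}\Delta Z
\end{equation*}
and denote by $\Phi^0$ its upper left block of order $2n$.

\begin{lem}\label{halfline}
For large $n$, the matrix $\Phi^0$ has a real eigenvalue $\zeta$ with
\begin{equation*}
0<1-\zeta\lesssim n^{-1-2a}.
\end{equation*}
\end{lem}

\begin{proof}
Let $k:=\frac12(G^-)^{-1}\delta_0$. This sequence is real, $k_0>0$ and $\|k\|\lesssim1$.

\emph{Step 1: $k$ is close to $\phi$.} By Lemma \ref{steklov}, $(W\phi,\phi)=1$, so $\|\phi\|\lesssim1$. As $X^-\phi=0$, we have $G^-(\phi-k)=W\phi-\frac12\delta_0$. This vector has a norm $\lesssim1$ and is supported in $j>n$, where $X_j^-\ge\Gamma/n$. Therefore
\begin{equation*}
(G^-(\phi-k),\phi-k)\lesssim\sqrt{n/\Gamma}\,(G^-(\phi-k),\phi-k)^{1/2}.
\end{equation*}
It follows that $\|\phi-k\|\lesssim\sqrt{n/\Gamma}$ and
\begin{equation}\label{close}
\sum_{j\le2n}|k_j-\phi_j|\lesssim\frac n{\sqrt\Gamma}=n^{2a-1/2}=o(n^a).
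\end{equation}
For $j>n$, the equation defining $k$ reads
\begin{equation}\label{row}
X_j^-k_j=-(Wk)_j.
\end{equation}
Let $t_l$ be the $\ell^2$ norm of $(k_j)_{j>2n+ldn}$. Since $X_j^-=\Gamma$ for $j\ge2n$ and $W$ has bandwidth $dn$, \eqref{row} gives by induction $t_l\le(\|W\|/\Gamma)^{l+1}\|k\|$. With $z_1:=1+1/n$, we obtain for large $n$
\begin{equation}\label{tail}
\sum_{j>2n}|k_j|z_1^j\le\sqrt{dn}\sum_{l\ge0}t_le^{2+(l+1)d}\lesssim\frac{\sqrt n}{\Gamma}.
\end{equation}

\emph{Step 2: construction of $\zeta$.} For $j<n/4$ we have $z_1^{n-j}-z_1^j\ge1/2$, whence $\phi(z_1)\le2e-Q(1)/2$. By \eqref{close} and \eqref{tail}, the function $k(z)=\sum k_jz^j$ is continuous on $[0,z_1]$ and negative at $z_1$ for large $n$. As $k(0)>0$, it vanishes at a point $1/\zeta\in(0,z_1)$. Set
\begin{equation}\label{defv}
v_j:=\sum_{i\le j}\zeta^{j-i}k_i=-\sum_{i>j}\zeta^{j-i}k_i.
\end{equation}
The second expression shows that $v_j=o(\zeta^j)$ and $v_j=O(z_1^{-j})$ as $j\to\infty$. So $v\in\ell^2$, and the first expression gives $v=k+\zeta Zv$. The nonzero vector $y:=G^+v$ satisfies
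\begin{equation*}
\Phi^*y=Z^*G^-(k+\zeta Zv)=\zeta y.
\end{equation*}
For $j\ge2n$ this relation reads $y_{j+1}=\zeta y_j$. But $y_j=o(\zeta^j)$, because $G^+$ is a bounded band matrix. Hence $y_j=0$ for $j\ge2n$, and $\zeta$ is an eigenvalue of $\Phi^0$.

\emph{Step 3: estimate of $\zeta$.} We have $(G^-k,Zv)=\frac12(\delta_0,Zv)=0$. Expanding $(G^-v,v)$ with $v=k+\zeta Zv$ and using $G^-=G^+-\Delta$, we get
\begin{equation}\label{energy}
(1-\zeta^2)(G^+v,v)=\tfrac12k_0+(\Delta v,v).
\end{equation}
In particular $1/z_1<\zeta<1$, so that $e^{-1}\le\zeta^l\le1$ for $0\le l\le n$.

The coefficients of $Q^\sharp$ vanish up to the index $3n/4$. Thus \eqref{close} and the first expression in \eqref{defv} give $v_j\ge Q(1)/e-2-o(n^a)$, uniformly for $n/4\le j\le3n/4$. Consequently
\begin{equation*}
(G^+v,v)\gtrsim\|v\|^2\gtrsim n^{1+2a}.
\end{equation*}
For $n\le j<2n$, we use the second expression, together with \eqref{row}, \eqref{tail} and the inequality $\psi(s)\ge s$ on $[0,1]$:
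\begin{equation*}
|v_j|\lesssim\frac n\Gamma\sum_{j<i\le2n}\frac{|(Wk)_i|}{i-n}+\frac{\sqrt n}\Gamma.
\end{equation*}
The dual Hardy inequality $\sum_{l\ge1}(\sum_{i\ge l}|x_i|/i)^2\le4\sum_{i\ge1}|x_i|^2$ yields
\begin{equation*}
(\Delta v,v)\le\frac{e\Gamma}n\sum_{n\le j<2n}|v_j|^2\lesssim\frac n\Gamma\le1.
\end{equation*}
The lemma follows from \eqref{energy}.
\end{proof}

We now close the half-line into a long loop.

\begin{prop}\label{large}
Let $n$ be large. For each sufficiently large integer $N$ (depending on $n$), there is a conservative system \eqref{transport} with $U=\C^2$ and $T_0=1$ such that
\begin{equation*}
c_2(1)\gtrsim1,\qquad c_1(1)\lesssim n^{3-4a},\qquad
\frac{\rho(\om,1)}\om-1\lesssim n^{-2a}\quad\text{for }\om=\frac N{2n}.
\end{equation*}
\end{prop}

\begin{proof}
By the Fej\'er--Riesz theorem, $w=|b|^2$ for a real polynomial $b$ of degree at most $dn$ with no zero in the closed unit disk. Then $W=b(Z)^*b(Z)$, and $|b|\asymp1$ in the disk by the maximum principle. Let $\Pi_l$ be the projection onto the first $l$ coordinates. As $b(Z)^{-1}$ is lower triangular,
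\begin{equation}\label{causal}
\|\Pi_l\xi\|=\|\Pi_lb(Z)^{-1}\Pi_lb(Z)\xi\|\lesssim\|\Pi_lb(Z)\xi\|,\qquad\xi\in\ell^2.
\end{equation}
Take $N\ge dn$ and
\begin{equation*}
\gamma=0,\qquad h=1/N,\qquad J=N+2n,\qquad q:=e^{-\om h}=e^{-1/(2n)}.
\end{equation*}
The polynomial $\tilde b(z):=b(qz)$ also satisfies $|\tilde b|\asymp1$ and \eqref{causal}. We view the elements of $\C^J$ as $J$-periodic sequences and set
\begin{equation*}
(Sx)_j:=x_{j-1},\qquad Cx:=\big(e\sqrt\Gamma\,x_{J-1},\ (\tilde b*x)_{N-1}\big),
\end{equation*}
where $(\tilde b*x)_j=\sum_i\tilde b_ix_{j-i}$.

\emph{Step 1: the constants $c_1$ and $c_2$.} We have
\begin{equation}\label{obs}
\sum_{l<N}\|CS^lx\|^2=e^2\Gamma\sum_{j=2n}^{J-1}|x_j|^2+\sum_{j=0}^{N-1}|(\tilde b*x)_j|^2\lesssim\Gamma\|x\|^2.
\end{equation}
Write $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ retains the coordinates $0,\dots,2n-1$ modulo $J$. Since $N\ge dn$, the first $2n$ coordinates of $\tilde b*x^{(1)}$ are those of the nonperiodic convolution. By \eqref{causal},
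\begin{equation*}
\|x^{(1)}\|\lesssim\|\Pi_{2n}(\tilde b*x^{(1)})\|\lesssim\|\Pi_{2n}(\tilde b*x)\|+\|x^{(2)}\|.
\end{equation*}
So the left side of \eqref{obs} is $\gtrsim\|x\|^2$. This proves the first two estimates.

\emph{Step 2: the matrix $L(0)^{-1}L(h)S$.} From now on $n$ is fixed and $N\to\infty$; the symbols $O(\cdot)$ may depend on $n$. Put $\xi_j:=q^{N-1-j}x_j$ for all integers $j$. Then $\xi_{j-J}=q^J\xi_j$ and
\begin{equation*}
q^lCS^lx=\big(\sqrt\Gamma\,\xi_{J-1-l},\ (b*\xi)_{N-1-l}\big).
\end{equation*}
Moreover, as $T=Nh$ and $1/(2\om)=nh$,
\begin{equation*}
\eom(lh)=q^{2l}\chi_l,\qquad\chi_l:=\psi\Big(\frac{N+n-l}n\Big).
\end{equation*}
Therefore
\begin{equation*}
(L(0)x,x)=\sum_{l<N+n}\chi_l\big(\Gamma|\xi_{J-1-l}|^2+|(b*\xi)_{N-1-l}|^2\big),
\end{equation*}
and $q^{-2}(L(h)x,x)$ is the same sum with $\chi_{l+1}$ in place of $\chi_l$.

We use $(\xi_0,\dots,\xi_{J-1})$ as coordinates, with their Euclidean norm. The coordinates of negative index in these sums are $q^J$ times coordinates of index in $[0,J)$. Also, $\chi_l=\chi_{l+1}=1$ for $l<N$, while $\Gamma\chi_l=X_j^+$ and $\Gamma\chi_{l+1}=X_j^-$ for $j=J-1-l$. Up to $O(q^J)$ in operator norm, the matrices of the two forms are thus the restrictions of
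\begin{equation*}
G_N^+\ \text{ and }\ G_N^-,\qquad G_N^\pm:=b(Z)^*\Pi_Nb(Z)+X^\pm,
\end{equation*}
to the range of $\Pi_J$, a projection with which they commute. Likewise the matrix of $qS$ is $Z_J+O(q^J)$, where $Z_J$ is the nilpotent shift of order $J$. By \eqref{causal}, and since $X_j^+\ge1$ for $j\ge N$, we have $G_N^+\gtrsim I$. So $L(0)^{-1}L(h)S$ is similar to $q(\Phi_N+E_N)$, where $\|E_N\|=O(q^J)$ and
\begin{equation*}
\Phi_N:=Z_J-(G_N^+)^{-1}\Delta Z_J=\begin{pmatrix}\Phi_N^0&0\\ O(1)&Z_N\end{pmatrix}.
\end{equation*}
The block $\Phi_N^0$ has order $2n$, and the triangular form comes from $\Delta_j=0$ for $j\ge2n$.

\emph{Step 3: persistence of the eigenvalue.} The operators $G_N^+$ tend strongly to $G^+$ and are uniformly bounded from below. Their inverses therefore converge strongly, and $\Phi_N^0\to\Phi^0$.

For large $n$, Lemma \ref{halfline} gives $\zeta>q$. Choose $q_1\in(q,\zeta)$. Then choose a circle centered at $\zeta$, of radius less than $\min\{1-\zeta,\zeta-q_1\}$, that avoids the spectrum of $\Phi^0$. For large $N$, it surrounds an eigenvalue of $\Phi_N^0$, and on it the triangular form gives
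\begin{equation*}
\|(zI-\Phi_N)^{-1}\|=O(q_1^{-N}).
\end{equation*}
Since $q^Jq_1^{-N}\to0$, no eigenvalue of $\Phi_N+sE_N$ meets the circle for $0\le s\le1$. Hence $\Phi_N+E_N$ has an eigenvalue inside it, of modulus at least $2\zeta-1$. By Lemmas \ref{monodromy} and \ref{halfline},
\begin{equation*}
\frac{\rho(\om,1)}{\om}-1\le-2n\log(2\zeta-1)\lesssim n^{-2a}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
(a) Apply Proposition \ref{small} with $\gamma=0$ and $\om=1$. The numbers \eqref{explicitK} form a geometric sequence $K_\nu$ of ratio $e^{-16}$, and $\Theta(K_\nu)\le2-\eta_2K_\nu$ for large $\nu$, with $\eta_2>0$. As $\Theta$ is nonincreasing, we can take $\eta=e^{-16}\eta_2$.

(b) Choose $a<1/2$ with $2a/(3-4a)>1-\eps$. In Proposition \ref{large} we have $1/(2\om)\le1$, so the number \eqref{explicitK} is at most $C_an^{3-4a}$ for some constant $C_a$. Let $n$ be the largest multiple of $4$ with $C_an^{3-4a}\le K$. Then $\Theta(K)-1\lesssim K^{-2a/(3-4a)}$, which gives the result for large $K$.

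(c) Fix $a$, and then $n$ so large that Proposition \ref{large} gives $\rho(\om,1)\le(1+\eps)\om$. Take the orthogonal sum of the corresponding systems over all large $N$. Its generator is skew-adjoint, and (H3) and (H4) hold because their constants are uniform in $N$. Hypothesis (H2) is uniform too: the inequality $\|f(0)\|^2\le2\int_0^1(\|f\|^2+\|f'\|^2)\ud t$, applied to $f(t)=B^*e^{-tA^*}x$, gives in each summand
\begin{equation*}
\|B^*x\|^2\le2c_1(1)\big(\|x\|^2+\|A^*x\|^2\big).
\end{equation*}
The Gramian and the closed-loop group of the sum are block diagonal. Looking at the $N$-th block, we get $\rho(\om,1)\le(1+\eps)\om$ for $\om=N/(2n)$ and all large $N$.
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item The upper bound in (a) uses one scalar control, and the one in (b) uses two.
\item We have not determined the best constant in (a), nor whether the factor $K^\eps$ in (b) can be replaced by a constant.
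\end{itemize}
\end{rks}

\end{document}
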